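# The minimax sample size for variable selection in hierarchical interaction models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchy is imposed on interaction models to aid variable selection, but how much it helps has been unclear. We determine, up to constants, the sample size needed to identify the $k\le p/2$ relevant variables among $p$ in a strongly hierarchical model of any fixed order $d$, with bounded signal energy and Gaussian noise of fixed variance. Suppose that each relevant variable occurs in at most $\Delta$ terms and has influence at least $\tau\le 1/(8k)$. For i.i.d. sub-Gaussian covariates taking at least three values, the minimax sample size has order
$$
\min\left\{\frac{\Delta\log\big(1+\sqrt{k^{d-1}\log p}/\Delta\big)+\log p}{\tau},\ \frac{\log p}{\tau^2}\right\}.
$$
When $\Delta$ is unrestricted, the same order holds for Gaussian covariates with an unknown well-conditioned covariance, while for two-level covariates the second term drops out. In a saturated two-way model with $\tau\asymp1/k$ and $\log p=o(k)$, the variables can therefore be identified from order $k^{3/2}\sqrt{\log p}$ observations. This is fewer than the number of nonzero coefficients and too few for nontrivial prediction. For standard Gaussian covariates and $k$ at most a small power of $p$, weak hierarchy requires order $k^2\log p$ observations, and so do the usual hierarchical penalties. Our selector uses exhaustive search. A polynomial-time version is optimal for i.i.d. covariates under a quantitative heredity condition.

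*Keywords:* hierarchical variable selection; high-dimensionality; influence; interaction models; minimax lower bound; sample complexity

## 1. Introduction

A regression with many covariates is often fitted in order to learn which of them matter. Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. For the linear model, the sample size needed to identify the relevant covariates is well understood (Wainwright [27]). We consider the interaction model of order $d\ge2$,
$$
Y=f(X)+\varepsilon,\qquad f(X)=\sum_{T\subseteq\{1,\ldots,p\},\,|T|\le d}\beta_TZ_T,\qquad Z_T=\prod_{j\in T}X_j. \tag{1.1}
$$
Under strong hierarchy, a term is present only if its lower-order terms are. The set $S$ of nonzero main effects is then exactly the set of variables on which $f$ depends. If $|S|=k$, the number $s$ of nonzero coefficients can be of order $k^d$.

Convex penalties that encode hierarchy were proposed by Zhao, Rocha and Yu [30], Radchenko and James [23] and Bien, Taylor and Tibshirani [4]. For $d=2$, Zhao and Leng [29] proved that they attain the $\ell_1$ rate $s\sqrt{\log p/n}$. They observed that the Lasso, which ignores hierarchy, has the same rate, and they left optimality and higher orders open. She, Wang and Jiang [24] and Ye and Yang [28] later obtained minimax bounds for prediction. By [28], for given numbers $k$ of main effects and at most $\binom k2$ of interactions, strong hierarchy improves the rate by at most a factor $\log p$.

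These results concern estimation. For selection, we show that the gain can be polynomial. We measure the strength of a variable by its influence, which for independent standardized covariates is the sum of the squared coefficients of the terms containing it. The paper makes two contributions.

First, Theorem 2.1 gives the minimax sample size for recovering $S$, for every fixed $d$ and with no logarithmic gap. It covers i.i.d. sub-Gaussian covariates taking at least three values. When the number of terms per variable is unrestricted, it also covers two-level covariates and Gaussian covariates with unknown well-conditioned covariance. The upper bound needs no restricted eigenvalue condition. It applies even when $n<s$, where no such condition can hold.

Second, we identify the source of the gain. For $d=2$, i.i.d. covariates and $k\le p^{1/4}$, we also determine the sample size under weak hierarchy. It is polynomially larger when each variable has polynomially more than $\sqrt k$ interactions. For standard Gaussian covariates and $k$ at most a small power of $p$, we show that the penalties analysed in [29] do not realize the gain for any value of the tuning parameter.

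Earlier selection guarantees for interaction models are mainly of two kinds. Penalized and forward methods (Radchenko and James [23], Hao and Zhang [12], Hao, Feng and Zhang [11]) require individual coefficients to be detectable. Other methods use second moments, for instance by correlating $Y^2$ with $X_j^2$ (Andoni *et al.* [1], Jiang and Liu [15], Fan *et al.* [9]). In a saturated two-way model with coefficients of size $1/k$, both kinds need at least order $k^2$ observations.

Our starting point is the known fact that detection is cheaper than estimation (Ingster, Tsybakov and Verzelen [14], Kong and Valiant [17]). It was used for selection in other models by Kolar, Lafferty and Wasserman [16], Comminges and Dalalyan [7] and Butucea and Stepanova [5]. The closest result is that of Beretta, Harms and Koch [3]. For noiseless Boolean functions of $k$ bits, they showed that feature selection to constant accuracy takes order $\{2^k\log\binom pk\}^{1/2}+\log\binom pk$ samples. Like them, we eliminate candidate sets by high-confidence tests. Their tests use repeated covariate patterns, which are unavailable here.

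Section 2 states the minimax theorem and describes the selector. Section 3 treats weak hierarchy, prediction and penalized estimators. Appendix A contains the proofs, Appendix B four lemmas, and Appendix C the standard facts that we use.

## 2. A theory for variable selection in interaction models

Let $\mathcal P_A$ be the span of the $Z_T$ with $T\subseteq A$ and $|T|\le d$, and let $\mathcal P=\mathcal P_{\{1,\ldots,p\}}$. Write $\beta_j=\beta_{\{j\}}$ and $S=\{j:\beta_j\ne0\}$. We denote the Euclidean and operator norms by $\|\cdot\|$. Throughout, $p\ge64$ and $K\ge1$ is a known constant. We make two assumptions on the model.

**(B1)** If $\beta_T\neq0$ and $\emptyset\ne T'\subseteq T$, then $\beta_{T'}\ne0$.

**(B2)** $Ef(X)^2\le1/2$. The error is centred and independent of $X$, and $\|\varepsilon\|_{L^q}\le K\sqrt q$ for all $q\ge1$.

Assumption (B1) is strong hierarchy and implies $f\in\mathcal P_S$. Assumption (B2) fixes the scale. The influence of a variable and of a set of variables are
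$$
\mathrm{Inf}_j=\mathrm{Inf}_j(f)=E\{\partial_jf(X)\}^2,\qquad \mathrm{Inf}_B=\sum_{j\in B}\mathrm{Inf}_j .
$$
We consider three types of design.

**(D1)** The $X_j$ are i.i.d. with a known sub-Gaussian law $\nu$ of mean zero and variance one.

**(D2)** $X\sim N(0,\Sigma)$, where $\Sigma$ is unknown and has eigenvalues in $[1/K,K]$.

**(D3)** The moments $EZ_TZ_{T'}$ are known. For all $g\in\mathcal P$ and all $A$,
$$
\|g\|_{L^4}\le K\|g\|_{L^2},\qquad \sum_{j\notin A}\mathrm{Inf}_j(g)\le K\min_{h\in\mathcal P_A}\|g-h\|_{L^2}^2 .
$$

Under (D1), the $Z_T$ are orthonormal and $\mathrm{Inf}_j=\sum_{T\ni j}\beta_T^2$. For $d=2$, the two inequalities in (D3) hold for centred sub-Gaussian designs satisfying (A2) and (A5) of [29]. Indeed, (A2) makes the variance of $g$ comparable to the sum of its squared nonconstant coefficients, and (A5) controls the fourth moment of its quadratic part.

Constants $c$, $C$ and those implicit in $\asymp$ depend only on $d$, $K$ and $\nu$.

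Let $\mathcal F(k,\Delta,\tau)$ consist of the $f$ satisfying (B1) such that

- $Ef^2\le1/2$ and $|S|\le k$;
- each variable occurs in at most $\Delta$ nonzero terms;
- $\mathrm{Inf}_j\ge\tau$ for all $j\in S$.

The value $\Delta=k^{d-1}$ imposes no restriction, and individual coefficients may be arbitrarily small. Take $\varepsilon\sim N(0,1/2)$. Let $n^*$ be the least $n$ for which some selector has $P(\hat S\ne S)\le1/4$ uniformly over this class, and also over $\Sigma$ under (D2). Put
$$
\psi(\Delta)=\Delta\log\Big(1+\frac{\sqrt{k^{d-1}\log p}}{\Delta}\Big)+\log p,\qquad
\bar\psi=\sqrt{k^{d-1}\log p}+\log p .
$$
Then $\psi(\Delta)\le\bar\psi$ and $\psi(k^{d-1})\asymp\bar\psi$.

**Theorem 2.1.** *Let $2\le k\le p/2$, $1\le\Delta\le k^{d-1}$ and $0<\tau\le1/(8k)$.*

*(i) Under (D1), if $\nu$ has at least three support points or $d\le3$, then*
$$
n^*\asymp\min\{\psi(\Delta)/\tau,\ \log p/\tau^2\}.
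$$

*(ii) Under (D1), if $\nu$ has two support points and $\Delta=k^{d-1}$, then $n^*\asymp\bar\psi/\tau$.*

*(iii) Under (D2), if $\Delta=k^{d-1}$, then $n^*\asymp\min\{\bar\psi/\tau,\ \log p/\tau^2\}$.*

The selector never fits the model. For disjoint sets $A$ and $B\ne\emptyset$, we test whether the variables in $B$ add anything to those in $A$, at a level of order $p^{-4d|B|}$. The tests are specified in Appendix A.2. Call $A$ *refuted* if the test rejects for some $B$, and let $\hat S$ be a smallest unrefuted set.

The rate can be understood as follows. A set that omits $\ell$ relevant variables leaves out signal energy of order at least $\ell\tau$, in at most order $\ell k^{d-1}$ dimensions. There are at most $p^{2\ell}$ such sets of size at most $|S|$. Energy, dimension and log-cardinality all scale with $\ell$, so one sample size serves for all $\ell$.

**Theorem 2.2.** *Assume (B1), (B2) and $|S|\le k$, and suppose that each variable occurs in at most $\Delta$ nonzero terms. For $0<\tau\le1/k$, define*
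$$
n_0=\begin{cases}
\min\{\psi(\Delta)/\tau,\ \log p/\tau^2\}&\text{under (D1) with at least three support points},\\
\psi(\Delta)/\tau&\text{under (D1) with two support points},\\
\min\{\bar\psi/\tau,\ \log p/\tau^2\}&\text{under (D2)},\\
\bar\psi/\tau&\text{under (D3)}.
\end{cases}
$$
*The selector $\hat S$ does not depend on $k$, $\Delta$ or $\tau$. If $n\ge Cn_0$, then with probability at least $1-p^{-2}$, either $\hat S=S$, or*
$$
|\hat S|\le|S|\quad\text{and}\quad \mathrm{Inf}_{S\setminus\hat S}<\tau\,|S\setminus\hat S| .
$$
*In particular, $\hat S=S$ on this event if $\min_{j\in S}\mathrm{Inf}_j\ge\tau$.*

The search over subsets can be avoided when hierarchy holds in a quantitative form. Let $S_1=\{j:\beta_j^2\ge\tau\}$.

**(B3)** Every $j\in S$ satisfies $\sum_{T:\,j\in T\subseteq S_1\cup\{j\}}\beta_T^2\ge\tau$.

Thus a variable with a weak main effect must interact with variables whose main effects are strong.

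**Proposition 2.1.** *Assume (D1), (B3) and the conditions of Theorem 2.2. A selector running in time polynomial in $n$ and $p$ recovers $S$ with probability at least $1-p^{-2}$ when $n\ge Cn_0$. The lower bounds in Theorem 2.1(i) and (ii) remain valid under (B3).*

**Example 1.** Let $|S|=k$ and $s=\sum_{r=1}^d\binom kr$. In the *saturated model*, $\beta_T=\pm(2s)^{-1/2}$ for all $T\subseteq S$ with $1\le|T|\le d$, and the other coefficients vanish. Under (D1), it belongs to $\mathcal F(k,k^{d-1},1/(8k))$. For this class and $\log p\le k$, Theorem 2.1 gives the following orders.

| | Nonzero coefficients | $n^*$, at least three levels | $n^*$, two levels |
|---|---|---|---|
| $d=2$ | $k^2$ | $k^{3/2}\sqrt{\log p}$ | $k^{3/2}\sqrt{\log p}$ |
| $d=3$ | $k^3$ | $k^{2}\sqrt{\log p}$ | $k^{2}\sqrt{\log p}$ |
| $d\ge4$ | $k^d$ | $k^{2}\log p$ | $k^{(d+1)/2}\sqrt{\log p}$ |

With at least three levels, the exponent of $k$ stops growing at $d=3$, because a relevant variable must change the conditional second moment of $Y$. A two-level variable need not.

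## 3. The role of strong hierarchy

We first relax (B1), keeping the sparsity and the signal strength fixed. For $d=2$, define $\mathcal W(k,\Delta,\tau)$ like $\mathcal F(k,\Delta,\tau)$, with (B1) replaced by two conditions. The first is weak hierarchy: every nonzero interaction contains a member of $S$. The second is $\mathrm{Inf}_j\le\tau/2$ for $j\notin S$, so that $S$ remains well separated. Then $\mathcal F\subseteq\mathcal W$. Let $n^*_{\rm w}$ be the minimax sample size for recovering $S$ over $\mathcal W$.

**Theorem 3.1.** *Let $d=2$, $3\le\Delta\le k\le p^{1/4}$ and $0<\tau\le1/(8k)$. Under (D1),*
$$
n^*_{\rm w}\asymp\Delta\log p/\tau .
$$

Up to logarithms, strong hierarchy thus replaces $\Delta$ by $\min(\Delta,\sqrt k)$. The next result shows that the saving does not carry over to prediction.

**Proposition 3.1.** *Assume (D1) and $\varepsilon\sim N(0,1/2)$. In the saturated model with independent uniform signs, every estimator $\hat f$, even one that knows $S$, satisfies*
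$$
E\|\hat f-f\|_{L^2}^2\ge\tfrac12(1-n/s).
$$

The zero function has risk $1/2$. Hence, when $\log p=o(k)$, the set $S$ can be recovered exactly at sample sizes where no estimator explains a nonvanishing fraction of the signal.

Finally, let $\mathbb Y$ be the response vector and $\mathbb Z$ the design matrix of the $Z_T$ with $1\le|T|\le d$. Consider
$$
\hat\theta\in\arg\min_\theta\ \tfrac12\|\mathbb Y-\mathbb Z\theta\|^2+\lambda P_e(\theta), \tag{3.1}
$$
where $P_e$ is a norm with $\|\theta\|_1\le P_e(\theta)\le L\|\theta\|_1$. The hierarchical penalties (2.1) and (2.2) of [29] satisfy this with $L=3$.

**Theorem 3.2.** *Assume (B1), (B2), $\beta_\emptyset=0$, $|S|\le k$, $X\sim N(0,I_p)$ and $\varepsilon\sim N(0,1/2)$. There is $c_*>0$, depending only on $d$ and $L$, with the following property. Suppose that $n\to\infty$ and*
$$
k\le p^{c_*},\qquad k\le n\le p^{1/4},\qquad n\max_T\beta_T^2\le c_*\log p .
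$$
*Then with probability tending to one, simultaneously for all $\lambda>0$, every solution of (3.1) is zero or has a nonzero term containing a variable outside $S$.*

In the saturated model, these estimators therefore fail to select $S$ for $k\le n\le c_*s\log p$, provided that $k$ is at most a small power of $p$.

Three questions remain open. We do not know whether $n^*$ is attainable in polynomial time without (B3) in general. We have not determined the dependence on $\Delta$ under (D2), or for two-level designs with $d\ge4$. For dependent non-Gaussian designs, our upper bound requires the moments in (D3) to be known.

## Appendix A: Proofs of the main results

### A.1. Proof of Theorem 2.1

For $d\le3$ we have $\bar\psi\le2k\log p\le\log p/\tau$, so the first term attains the minimum in (i). All the upper bounds now follow from Theorem 2.2. The lower bound in (iii) follows from (i) with $\Sigma=I$. It remains to prove the lower bound in (i), and in (ii) for $d\ge4$.

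*Step 1.* Let $S_0=\{1,\ldots,k-1\}$ and $f_0=\sqrt\tau\sum_{j\in S_0}X_j$, and let $J$ be uniform on $\{k,\ldots,p\}$. We use random functions whose variables are $S_0\cup\{J\}$.

These functions may lack lower-order terms required by (B1). Give each missing term the coefficient $\eta$ and let $\eta\to0$. The law of the data converges in total variation. Hence an error bound of $1/4$ over $\mathcal F$ also holds for the limiting function, with target $S_0\cup\{J\}$.

Let $\mathcal I$ be the mutual information between $J$ and the data. As $J$ takes at least $p/2$ values, Fano's inequality shows that every estimator $\hat J$ satisfies
$$
P(\hat J\ne J)\ge1-\frac{\mathcal I+\log2}{\log(p/2)}>\frac12\qquad\text{if }\ \mathcal I\le\tfrac18\log p. \tag{A.1}
$$

*Step 2.* Take $f=f_0+\sqrt\tau X_J$. Comparison with the law under $f_0$ gives $\mathcal I\le n\tau$. Thus $n^*\ge c\log p/\tau$. This proves (i) when $\Delta<2^{d+1}$ or $k<d$, because then $\psi(\Delta)\le C\log p$. It also proves (ii) for bounded $k$.

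*Step 3.* Let $\Delta\ge2^{d+1}$ and $k\ge d$. Let $\phi_1,\ldots,\phi_D$ be the $Z_T$ with $T\subseteq S_0$ and $|T|=d-1$, so that $D\ge ck^{d-1}$. Put $r=\min(\lfloor\Delta/2^{d+1}\rfloor,D)\ge c\Delta$.

Take $f=f_0+X_Jh$, with $h$ as in Lemma B.4. Then $Ef^2=k\tau$, and every variable in $S_0\cup\{J\}$ has influence at least $\tau$. After the lower-order terms are added, each variable occurs in at most $2^dr+1\le\Delta$ terms. Lemma B.4 and (A.1) give
$$
n^*\ge c\min\Big\{\frac r\tau\log\Big(1+\frac{\sqrt{D\log p}}r\Big),\ \frac{\log p}{\tau^2}\Big\}.
$$
The function $(r,x)\mapsto r\log(1+x/r)$ is increasing in both arguments and homogeneous of degree one. Together with Step 2, this proves (i).

*Step 4.* Let $\nu$ have two support points, let $d\ge4$, and let $k$ exceed a large constant. Choose $\chi(x)=c_0+c_1x$ mapping the support onto $\{-1,1\}$. With $\tau'=2\tau/c_1^2$ and independent standard normal $\gamma_a$, take
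$$
f=f_0+\chi(X_J)h,\qquad h=\sqrt{\tau'/D}\,\sum_{a=1}^D\gamma_a\phi_a .
$$
With probability at least $0.9$, $\tau'/2\le\|h\|_{L^2}^2\le2\tau'$. On that event, all influences on $S_0\cup\{J\}$ are at least $\tau$, and $Ef^2\le k\tau+2\tau'<1/2$. A selector with error at most $1/4$ over $\mathcal F$ therefore has average error at most $0.35$.

Put $\Phi_{ii'}=D^{-1}\sum_a\phi_a(X_i)\phi_a(X_{i'})$. Given the design and $J=j$, the response vector is Gaussian. Its mean does not depend on $j$, and its covariance is
$$
\Sigma_j=\tfrac12I+\tau'\big(\chi(X_{ij})\Phi_{ii'}\chi(X_{i'j})\big)_{i,i'} .
$$
Because $\chi^2=1$, the diagonal part $\Sigma_0$ of $\Sigma_j$ does not depend on $j$. The sum of the two Kullback–Leibler divergences between the Gaussian laws with these covariances is
$$
\tfrac12\operatorname{tr}\{\Sigma_0^{-1}(\Sigma_j-\Sigma_0)\Sigma_j^{-1}(\Sigma_j-\Sigma_0)\}\le2\|\Sigma_j-\Sigma_0\|_F^2 .
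$$
Orthonormality gives $E\Phi_{ii'}^2=1/D$ for $i\ne i'$. Hence $\mathcal I\le2n^2\tau'^2/D$, and (A.1) yields $n^*\ge c\sqrt{D\log p}/\tau$. With Step 2, this proves (ii). ∎

### A.2. Proof of Theorem 2.2

*Step 1: reduction to tests.* For a pair $(A,B)$, write $\ell=|B|$, $U=A\cup B$ and $m=\lceil4d\ell\log p\rceil$. We construct rules with two properties.

(a) If $A=S$, the rule rejects with probability at most $10e^{-m}$.

(b) If $|A|\le|S|$, $B=S\setminus A$ and $\mathrm{Inf}_B\ge\ell\tau$, it accepts with probability at most $10e^{-m}$.

For each $\ell$, there are at most $p^\ell$ pairs of type (a). There are at most $p^{2\ell}$ of type (b), since then $|A\setminus S|\le\ell$. The total error probability is at most
$$
10\sum_{\ell\ge1}(p^\ell+p^{2\ell})p^{-8\ell}\le p^{-2}.
$$
If no error occurs, $S$ is unrefuted, so $|\hat S|\le|S|$. Moreover, every set of type (b) is refuted. This gives the conclusion of the theorem.

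Each rule applies the test of Lemma B.2 to one or two statistics and rejects if either test does. Each statistic will have covariance at most $CI$ for a known $C$, and is first divided by $\sqrt C$. All dimensions are at most $dp^d\le e^m$.

A pair is accepted by default if $n<C_1(|A|+m)$, where $C_1$ is a large constant. Since $\tau\le1/k$, we have $n_0\ge k\log p$. So this does not happen in case (b) once $n/n_0$ is large enough.

In both cases $S\subseteq U$. In case (b), $|U|\le2k$, and at most $\ell(2k)^{d-1}$ sets $T\subseteq U$ of size at most $d$ meet $B$.

*Step 2: design (D3).* Let $\phi$ be an orthonormal basis of the orthogonal complement of $\mathcal P_A$ in $\mathcal P_U$, and take $V=Y\phi(X)$. (Accept if this complement is trivial.) By the Cauchy–Schwarz inequality and (D3), $E\langle V,u\rangle^2\le C$ for unit vectors $u$.

In case (a), $EV=0$. In case (b),
$$
\|EV\|^2=\min_{h\in\mathcal P_A}\|f-h\|_{L^2}^2\ge\ell\tau/K .
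$$
The dimension $D$ satisfies $\sqrt{Dm}+m\le C\ell\bar\psi$. Thus Lemma B.2(i) applies when $n\ge C\bar\psi/\tau$.

*Step 3: design (D1).* Let $V$ have coordinates $YZ_T$, for the $T\subseteq U$ of size at most $d$ that meet $B$. By (C1), its covariance and its coordinatewise moments of order $2d+2$ are bounded. Its mean has coordinates $\beta_T$ and vanishes in case (a).

In case (b), the mean has at most $\ell\Delta$ nonzero entries and squared norm at least $\mathrm{Inf}_B/d$. Also $D\le(2n)^d$, and the function $\Psi$ of Lemma B.2 satisfies $\Psi(\ell\Delta,D,m)\le C\ell\psi(\Delta)$. Thus Lemma B.2(ii) applies when $n\ge C\psi(\Delta)/\tau$.

If $\nu$ has at least three support points, put $\omega(x)=x^2-(EX_1^3)x-1$. This function is orthogonal to $1$ and $x$, and
$$
\gamma=EX_1^2\omega(X_1)=E\omega(X_1)^2>0.
$$
We also test $V'=\ell^{-1/2}Y^2\sum_{j\in B}\omega(X_j)$, whose variance is bounded by (C1) and (B2). Since $f$ is affine in each variable, $EY^2\omega(X_j)=\gamma\,\mathrm{Inf}_j$. Hence $EV'=0$ in case (a), and $(EV')^2\ge\gamma^2\ell\tau^2$ in case (b). Lemma B.2(i), with $D=1$, applies when $n\ge C\log p/\tau^2$.

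*Step 4: design (D2), first statistic.* Let $N=\lfloor n/7\rfloor$ and split the sample into parts of sizes $N,N,N,4N$. The first part supplies $(X,Y)$, and the second an independent copy $X'$ of $X$. The fourth supplies, through Lemma B.3, a vector $\tilde X_U$ with $\tilde X_A=X_A$ and with $\tilde X_B$ redrawn from its conditional law given $X_A$. At a cost of $2e^{-m}$ in probability, we treat these copies as exact.

Order $U$ with $A$ first, and write $\Sigma_{UU}=\Lambda\Lambda^\top$ with $\Lambda$ lower triangular. Then
$$
X_U=\Lambda G,\qquad X'_U=\Lambda G',\qquad\tilde X_U=\Lambda\tilde G,\qquad\tilde G=(G_A,\tilde G_B),
$$
where $G$, $G'$ and $\tilde G_B$ are independent standard Gaussian vectors. Write $f(X)=F(G)$ and $c_\alpha=EF(G)He_\alpha(G)$, where the $He_\alpha$ are the Hermite polynomials. Then
$$
\rho:=E\operatorname{var}(F\mid G_A)=\sum_{\alpha_B\ne0}\frac{c_\alpha^2}{\alpha!},\qquad E\|\nabla_BF\|^2=\sum_\alpha|\alpha_B|\frac{c_\alpha^2}{\alpha!}\in[\rho,d\rho].
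$$
Also $\nabla_BF=\Lambda_{BB}^\top\nabla_Bf$, and the conditional covariance $\Lambda_{BB}\Lambda_{BB}^\top$ has eigenvalues in $[1/K,K]$. Therefore
$$
\mathrm{Inf}_B/(dK)\le\rho\le K\,\mathrm{Inf}_B. \tag{A.2}
$$

With $\mathrm i=\sqrt{-1}$, define
$$
V=Y\Big(\operatorname{Re}\big[(X_U+\mathrm iX'_U)^{\otimes r}-(\tilde X_U+\mathrm iX'_U)^{\otimes r}\big]\Big)_{r=1}^d .
$$
Entries with all indices in $A$ vanish and are deleted. This leaves $D\le d^2\ell|U|^{d-1}$ entries. By (C5), any real tensor $u$ of order $r$ satisfies
$$
E|\langle u,(X_U+\mathrm iX_U')^{\otimes r}\rangle|^2\le r!(2K)^r\|u\|^2,
$$
and the same holds for $\tilde X_U$. With (C1), this gives $\operatorname{cov}(V)\preceq CI$.

By (C5), averaging over $G'$ turns monomials in $G+\mathrm iG'$ into Hermite polynomials in $G$. Furthermore, $EF(G)He_\alpha(\tilde G)$ equals $c_\alpha$ if $\alpha_B=0$ and zero otherwise. The order-$r$ part of $EV$ is therefore $\Lambda^{\otimes r}v_r$, where the entry of $v_r$ at an index tuple with multiplicities $\alpha$ is $c_\alpha1\{\alpha_B\ne0\}$.

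In case (a), $EV=0$. In case (b), (A.2) gives
$$
\|EV\|^2\ge K^{-d}\sum_r\|v_r\|^2\ge K^{-d}\rho\ge c\ell\tau .
$$
Lemma B.2(i) applies when $n\ge C\bar\psi/\tau$.

*Step 5: design (D2), second statistic.* Let $\hat\Sigma=\Lambda W\Lambda^\top$ be the sample second-moment matrix of $X_U$ from the third part. By (C3), outside an event of probability $2e^{-m}$,
$$
\|W-I\|\le\delta:=C\sqrt{(|U|+m)/N}\le1/2 .
$$
Condition on such a third part, and define
$$
V'=\ell^{-1/2}Y^2\big\{\|(\hat\Sigma^{-1}X_U)_B\|^2-\|(\hat\Sigma^{-1}\tilde X_U)_B\|^2\big\}.
$$
Let $\Pi_B$ be the coordinate projection onto $B$, and put $H=\Lambda^{-1}\Pi_B\Lambda^{-\top}$ and $R=W^{-1}HW^{-1}-H$. The expression in braces equals
$$
G^\top(H+R)G-\tilde G^\top(H+R)\tilde G .
$$
The matrix $H$ is supported on $B\times B$, with $\|H\|_F\le K\sqrt\ell$, and $\|R\|_F\le6K\delta\sqrt\ell$. So the expression in braces has mean zero and variance at most $C\ell$. By (C1), $\operatorname{var}(V')\le C$. In case (a), exchanging $G$ and $\tilde G$ shows that $EV'=0$.

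For case (b), Gaussian integration by parts and $\partial_j^2f=0$ give
$$
EF(G)^2(G^\top HG-\tilde G^\top H\tilde G)=\operatorname{tr}\{H\,E\nabla^2(F^2)\}=\sum_{j\in B}E\partial_j^2(f^2)=2\,\mathrm{Inf}_B .
$$
By exchangeability, the corresponding term for $R$ equals
$$
E\{F(G)-F(\tilde G)\}\{F(G)+F(\tilde G)\}(G^\top RG-\operatorname{tr}R).
$$
The first factor has $L^2$ norm $\sqrt{2\rho}$. By Hölder's inequality, (C1) and (A.2), this term is at most $C\delta\sqrt{\ell\,\mathrm{Inf}_B}$ in absolute value.

If $n\ge C_2\log p/\tau^2$, then $\delta^2\le Ck\log p/n\le(C/C_2)\tau$. For large $C_2$ we obtain $\sqrt\ell\,EV'\ge\mathrm{Inf}_B\ge\ell\tau$, and Lemma B.2(i) applies with $D=1$. Adding the failure probabilities gives (a) and (b). ∎

### A.3. Proof of Proposition 2.1

We use the tests of Step 3 above, with $\ell=1$. For $B=\{j\}$ with $j\notin S$, both statistics have mean zero, whatever $A$ is.

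On one half of the sample, let $\hat A$ contain those $j$ for which the test based on $V$ rejects $(\emptyset,\{j\})$. On the other half, add those $j$ for which it rejects $(\hat A,\{j\})$. If $n\ge C\psi(\Delta)/\tau$, the first stage gives $S_1\subseteq\hat A\subseteq S$. By (B3), every $j\in S\setminus\hat A$ then has $\|EV\|^2\ge\tau$ in the second stage, and is added.

If $\nu$ has at least three support points, also add every $j$ rejected by the test based on $V'$. These tests alone find all of $S$ when $n\ge C\log p/\tau^2$.

There are at most $3p$ tests. Each errs with probability at most $3p^{-8}$ and examines $p^{O(d)}$ directions. Finally, the functions in Appendix A.1 satisfy (B3), so the lower bounds persist. ∎

### A.4. Proof of Theorem 3.1

For the lower bound, let $J$ be uniform on $\lceil p/2\rceil$ of the variables, and let the $\phi_a$ be the other $D=\lfloor p/2\rfloor$ variables. Use Lemma B.4 with $f_0=0$ and $r=\Delta-1$.

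For small $\eta\ne0$, the function $\eta X_J+X_Jh$ has $S=\{J\}$. It lies in $\mathcal W$, since every other variable has influence at most $\tau/r\le\tau/2$. Because $\Delta\le p^{1/4}$,
$$
r\log(1+\sqrt{D\log p}/r)\ge c\Delta\log p.
$$
Also $\Delta\le1/\tau$. Letting $\eta\to0$ and applying (A.1) gives $n^*_{\rm w}\ge c\Delta\log p/\tau$.

For the upper bound, estimate each $\beta_T=EYZ_T$ by the median of order $\log p$ block means. By Chebyshev's inequality and a binomial bound, all errors are at most $\delta=C\sqrt{\log p/n}$ with probability at least $3/4$. Set to zero the estimates of absolute value at most $\delta$. Zero coefficients are then estimated exactly, and the others to within $2\delta$.

Hence each $\sqrt{\mathrm{Inf}_j}$ is estimated to within $2\delta\sqrt\Delta$. This separates $\sqrt\tau$ from $\sqrt{\tau/2}$ when $n\ge C\Delta\log p/\tau$. ∎

### A.5. Proof of Proposition 3.1

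Comparison with $f=0$ bounds the information between the signs and the data by $n/2$. As the signs are independent, this also bounds the sum of their individual informations. Let $m_T$ be the posterior mean of the sign of $\beta_T$. Pinsker's inequality gives $\sum_TEm_T^2\le n$. By orthonormality, the Bayes risk is
$$
(2s)^{-1}\sum_T(1-Em_T^2)\ge(s-n)/(2s).\qquad∎
$$

### A.6. Proof of Theorem 3.2

*Step 1.* Let $\mathbb X_j$ be the column of the $j$th main effect. We need the following form of a fact due to Gluskin [10]: with probability tending to one,
$$
\max_j|\langle\mathbb X_j,u\rangle|\ge\tfrac12\sqrt{\log p}\,\|u\|\qquad\text{for all }u\in\mathbb R^n. \tag{A.3}
$$
For a fixed unit vector $u$ and large $p$, each inner product exceeds $\sqrt{\log p}$ with probability at least $p^{-2/3}$, independently over $j$. The sphere has a $p^{-1}$-net of size at most $(3p)^n$, and $(3p)^n\exp(-p^{1/3})\to0$. Since also $\max_j\|\mathbb X_j\|\le p$ with probability tending to one, (A.3) follows.

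*Step 2.* Put $\delta=1/(20L)$ and $\eta=\max_{T\subseteq S}|\langle\mathbb Z_T,\mathbb Y\rangle|$, a maximum over at most $k^d$ columns of $\mathbb Z$. By (C1), and (C2) with $q=2d+4$,
$$
P\big(\eta>n\max_T|\beta_T|+\delta\sqrt{n\log p}\big)\le k^d\big(C\delta^{-q}n^{-d-1}+2p^{-c\delta^2}\big).
$$
This tends to zero if $c_*$ is small. Taking also $c_*\le\delta^2$, we get $\eta\le2\delta\sqrt{n\log p}$ with probability tending to one. Chebyshev's inequality gives $\|\mathbb Y\|\ge\sqrt n/2$ with probability tending to one.

*Step 3.* On these events, suppose that a nonzero solution involves only variables in $S$. Let $w=\mathbb Z\hat\theta$ and $u=\mathbb Y-w$. The optimality condition $\mathbb Z^\top u\in\lambda\,\partial P_e(\hat\theta)$ implies
$$
\|\mathbb Z^\top u\|_\infty\le L\lambda,\qquad\langle u,w\rangle=\lambda P_e(\hat\theta)\ge\lambda\|\hat\theta\|_1>0 .
$$
By (A.3), $\|u\|\le2L\lambda/\sqrt{\log p}$. Moreover,
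$$
\|w\|^2+\langle u,w\rangle=\langle\mathbb Y,w\rangle\le\eta\|\hat\theta\|_1\le(\eta/\lambda)\langle u,w\rangle .
$$
This gives both $\lambda\le\eta$ and $\|w\|\le(\eta/\lambda)\|u\|$. Consequently,
$$
\|\mathbb Y\|\le\|u\|+\|w\|\le4L\eta/\sqrt{\log p}\le0.4\sqrt n,
$$
a contradiction. ∎

## Appendix B: Some auxiliary results

### B.1. Testing a mean with high confidence

Our statistics have heavy tails, and we need error probabilities as small as $p^{-Ck}$. We use block means, as in Lugosi and Mendelson [20]. For the corresponding Gaussian testing rates, see Baraud [2] and Liu, Gao and Samworth [19].

**Lemma B.1.** *Let $\xi_1,\ldots,\xi_M$ be i.i.d. centred vectors with covariance at most $I$ and average $\bar\xi$. Let $|\cdot|_1$ and $|\cdot|_2$ be seminorms bounded by the Euclidean norm. With probability at least $1-2e^{-M/4}$, the average $z$ of some subset of at least $M/2$ of the vectors satisfies*
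$$
|z|_r\le8+32E|\bar\xi|_r,\qquad r=1,2.
$$

*Proof.* Write $|x|_r=\sup_{u\in\mathcal U_r}\langle x,u\rangle$, with $\mathcal U_r$ a symmetric subset of the unit ball. Put $F_r=\sup_{u\in\mathcal U_r}\sum_a|\langle\xi_a,u\rangle|$. Each summand has mean at most one. With independent signs $\epsilon_a$, symmetrization and contraction (Ledoux and Talagrand [18]) give
$$
EF_r\le M+2E\Big|\sum_a\epsilon_a\xi_a\Big|_r\le M+4ME|\bar\xi|_r=:b_r .
$$
By Markov's inequality, the set $\mathcal E=\{F_1\le4b_1,\ F_2\le4b_2\}$ has probability at least $1/2$. By (C4), with the stated probability the sample agrees with some point of $\mathcal E$ in at least $M/2$ positions. The sum over these positions has $r$th seminorm at most $4b_r$. Dividing by their number completes the proof. ∎

Let $\Psi(t,D,m)=t\log(1+\sqrt{Dm}/t)+m$. This function is increasing in each argument and homogeneous of degree one.

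**Lemma B.2.** *Let $V_1,\ldots,V_N\in\mathbb R^D$ be i.i.d. with mean $\mu$ and covariance at most $I$. Let $m$ be a positive integer with $N\ge8m$ and $D\le e^m$. There is a test that rejects with probability at most $e^{-m}$ if $\mu=0$, and with probability at least $1-3e^{-m}$ in each of the following cases.*

*(i) $N\|\mu\|^2\ge C(\sqrt{Dm}+m)$.*

*(ii) The vector $\mu$ has at most $t$ nonzero entries, the coordinates of $V_1$ have moments of order $2d+2$ at most $K_1$, $D\le(2N)^d$, and $N\|\mu\|^2\ge C\Psi(t,D,m)$. Here $C$ depends on $d$ and $K_1$.*

*Proof. Step 1: the test.* Put $M=4m$ and $b=\lfloor N/(2M)\rfloor\ge N/(16m)$. Form $2M$ disjoint blocks of size $b$, and let $W_a$ be the sum over block $a$ divided by $\sqrt b$. Then $W_a=\theta+\xi_a$, where $\theta=\sqrt b\,\mu$ and $\xi_a$ is centred with covariance at most $I$.

Build a list of directions from the first $M$ blocks. For each nonempty subset of them and each $r\le D$, average the $W_a$ over the subset and keep the $r$ entries of largest absolute value. Normalize the result if it is nonzero. Reject if, for some direction $u$ in the list, at least half of the last $M$ blocks satisfy $\langle W_a,u\rangle>12$.

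Condition on the list, which has at most $D2^M$ members. If $\mu=0$, Chebyshev's inequality bounds the rejection probability by
$$
D2^M\cdot2^M12^{-M}\le e^{-m}.
$$
If some $u$ in the list has $\langle\theta,u\rangle\ge16$, the acceptance probability is at most $2^M16^{-M/2}\le e^{-m}$.

Such a direction exists if, for some $\kappa\ge1$, an unnormalized member $v$ of the list satisfies
$$
\langle\theta,v\rangle\ge\|\theta\|^2-C\sqrt\kappa\,\|\theta\|,\qquad\|v\|\le\|\theta\|+C\kappa, \tag{B.1}
$$
and $\|\theta\|^2/\kappa$ exceeds a sufficiently large constant. The last condition holds when $N\|\mu\|^2$ is a large multiple of $m\kappa$. It remains to establish (B.1) with probability at least $1-2e^{-m}$.

*Step 2: case (i).* Apply Lemma B.1 to $\|x\|$ and $|\langle x,\theta\rangle|/\|\theta\|$. It gives $\|z\|\le8+32\sqrt{D/M}$ and $|\langle z,\theta\rangle|\le40\|\theta\|$. Thus $v=\theta+z$ satisfies (B.1) with $\kappa=1+\sqrt{D/m}$.

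*Step 3: case (ii).* We may assume $t\le D$. If $t>\sqrt{Dm}$, then $\Psi\ge(\log2)\sqrt{Dm}+m$ and (i) applies. Otherwise put
$$
t'=\max(t,\lceil t^2/m\rceil)\le D,\qquad L_0=\log(eD/t'),\qquad\kappa=1+tL_0/m .
$$
Since $L_0\le4\log(1+\sqrt{Dm}/t)$, we have $m\kappa\le4\Psi$. Also $t'L_0/m\le\kappa^2$.

Let $\|x\|_{(t')}$ be the Euclidean norm of the $t'$ largest entries of $x$ in absolute value. The vector $\zeta=\sqrt M\bar\xi$ is a normalized sum of $Mb\ge N/4$ centred observations. Integrating (C2) with $q=2d+2$ gives, for $x\ge1$,
$$
E\|\zeta\|_{(t')}^2\le t'x^2+\sum_lE(\zeta_l^2-x^2)_+\le t'x^2+CD(N^{-d}+e^{-cx^2}).
$$
With $x^2$ a large multiple of $L_0$, this is at most $Ct'L_0$.

Let $\Omega$ be the support of $\mu$. Apply Lemma B.1 to $\|x_\Omega\|$ and $\|x\|_{(t')}$. We obtain
$$
\|z_\Omega\|\le C\sqrt\kappa,\qquad\|z\|_{(t')}\le C\big(1+\sqrt{t'L_0/m}\big)\le C\kappa .
$$
Let $w=\theta+z$, let $R$ index its $\min(2t',D)$ largest entries in absolute value, and take $v=w_R$.

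If $R$ is not the full index set, it contains at least $t'$ indices outside $\Omega$, and there $w=z$. Every entry of $w$ outside $R$ is then at most $\|z\|_{(t')}/\sqrt{t'}$ in absolute value. In either case,
$$
\|w_{\Omega\setminus R}\|\le\sqrt{t/t'}\,\|z\|_{(t')}\le C\sqrt\kappa .
$$
Finally, $\langle\theta,v\rangle=\langle\theta,\theta+z_\Omega-w_{\Omega\setminus R}\rangle$ and $\|v\|\le\|\theta\|+2\|z\|_{(t')}$. This proves (B.1). ∎

### B.2. Conditional resampling with unknown covariance

Testing by conditional resampling is due to Candès *et al.* [6]. Huang and Janson [13] showed how to dispense with unknown Gaussian parameters. We need a version whose residuals are independent of the sample being tested.

**Lemma B.3.** *Let $X_1,\ldots,X_N$ be i.i.d. $N(0,\Sigma)$ with $\Sigma$ nonsingular. Let $A$ and $B$ be disjoint, with $N\ge16|A|$. Using $4N$ further observations, but not $\Sigma$, one can compute vectors that coincide with*
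$$
\tilde X_{iB}=E(X_{iB}\mid X_{iA})+R_i,\qquad i\le N,
$$
*outside an event of probability $2e^{-N/32}$. Here the $R_i$ are i.i.d. $N(0,\operatorname{cov}(X_B\mid X_A))$ and independent of all data other than the further observations.*

*Proof.* Let $\mathbb X$ and $\mathbb X^\circ$ be the two data matrices. Write $\mathbb X_B^\circ=\mathbb X_A^\circ\Gamma+\mathbb E$, where $\Gamma$ is the population regression matrix and $\mathbb E$ is independent of $\mathbb X^\circ_A$.

Whiten the columns in $A$ and apply (C3) with $x=\sqrt N/4$. Outside an event of the stated probability, $\mathbb G=\mathbb X_A^{\circ\top}\mathbb X_A^\circ$ is nonsingular and $\mathbb X_A^\top\mathbb X_A\preceq\mathbb G$. When these two conditions hold, $Q_0=\mathbb X_A\mathbb G^{-1}\mathbb X_A^{\circ\top}$ satisfies $Q_0Q_0^\top\preceq I$. (For $A=\emptyset$, set $Q_0=0$.)

As a function of $\mathbb X_A^\circ$, choose $O\in\mathbb R^{N\times4N}$ with orthonormal rows and $O\mathbb X_A^\circ=0$. Set
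$$
Q=Q_0+(I-Q_0Q_0^\top)^{1/2}O .
$$
Then $Q\mathbb X_A^\circ=\mathbb X_A$ and $QQ^\top=I$. The output is
$$
Q\mathbb X_B^\circ=\mathbb X_A\Gamma+Q\mathbb E .
$$
On the exceptional event, let $Q$ be any fixed matrix with orthonormal rows. In both cases, define the $R_i$ as the rows of $Q\mathbb E$. Given $\mathbb X_A^\circ$ and the other data, they have the required law. ∎

### B.3. An information bound

**Lemma B.4.** *Assume (D1) and $\varepsilon\sim N(0,1/2)$. Let $J$ be uniform on a set of variables. Let $\phi_1,\ldots,\phi_D$ be distinct monomials $Z_T$ of degree $d-1$ in the other variables. For $1\le r\le D$, form $r$ disjoint groups of $\lfloor D/r\rfloor$ monomials. Independently choose a uniform member $\phi_{U_a}$ of each group and a uniform sign $\epsilon_a$. Put*
$$
h=\sqrt{\tau/r}\,\sum_{a=1}^r\epsilon_a\phi_{U_a},\qquad f=f_0+X_Jh,
$$
*with $f_0$ fixed. The information $\mathcal I$ between $J$ and the data is at most $(\log p)/8$ if*
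$$
n\le c\min\Big\{\frac r\tau\log\Big(1+\frac{\sqrt{D\log p}}r\Big),\ \frac{\log p}{\tau^2}\Big\}.
$$

*Proof.* Let $g=X_Jh$, $u=g1\{|g|\le1\}$ and $v=g-u$. By (C1), $E_Xg^4\le C\tau^2$. The data are a function of
$$
\big(X_i,\ u(X_i)+\varepsilon'_i,\ v(X_i)+\varepsilon_i''\big),\qquad i\le n,
$$
where the errors are independent $N(0,1/4)$. By the chain rule, the third components add information at most $2nEv^2\le2nEg^4\le Cn\tau^2$.

Let $P_j$ be the law of the first two components given $J=j$, and $P_0$ their law when $u=0$. These components carry information at most $\max_j\log\{1+\chi^2(P_j,P_0)\}$. Let $h'$ be an independent copy of $h$, and define $g'$, $u'$ and $v'$ from it with the same $j$. Then
$$
1+\chi^2(P_j,P_0)=E_{h,h'}\big(E_Xe^{4uu'}\big)^n .
$$
Since $|v|\le|g|^3$ and $|v'|\le|g'|^3$, Hölder's inequality gives $|E_Xuu'-E_Xgg'|\le C\tau^2$. Also $|uu'|\le1$, $E_X(uu')^2\le C\tau^2$ and $E_Xgg'=E_Xhh'$. A second-order expansion yields
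$$
E_Xe^{4uu'}\le\exp(4E_Xhh'+C\tau^2).
$$
With $x=4n\tau/r$, independence across groups gives
$$
\log E_{h,h'}\exp(4nE_Xhh')=r\log\Big(1+\frac{\cosh x-1}{\lfloor D/r\rfloor}\Big)\le\frac{r^2}D(e^x-1)^2 .
$$
Therefore $\mathcal I\le Cn\tau^2+(r^2/D)(e^x-1)^2$. For small $c$, the first term is at most $(\log p)/16$. By concavity of the logarithm, we also have $x\le\log\{1+\sqrt{D\log p}/(4r)\}$, so the second term is at most $(\log p)/16$. ∎

## Appendix C: Some standard facts

Fano's and Pinsker's inequalities and the properties of mutual information used above are in Cover and Thomas [8]. In particular, mutual information is at most the average Kullback–Leibler divergence of the conditional laws from any fixed law.

**(C1) Hypercontractivity** (O'Donnell [22], Chapters 10 and 11). Let $g$ be a polynomial of degree at most $r$ in jointly Gaussian variables. Alternatively, let it be a multilinear polynomial of degree at most $r$ in i.i.d. centred variables with all moments finite. Then $\|g\|_{L^q}\le C\|g\|_{L^2}$ for $q\ge2$. The constant depends only on $q$, $r$ and, in the second case, the common law.

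**(C2) Fuk–Nagaev inequality** (Nagaev [21]). Let the $\zeta_i$ be i.i.d. and centred, with variance at most one and $E|\zeta_i|^q\le K_1$ for some $q>2$. For $x>0$,
$$
P\Big(\Big|N^{-1/2}\sum_{i\le N}\zeta_i\Big|>x\Big)\le C_qK_1N^{1-q/2}x^{-q}+2e^{-c_qx^2}.
$$

**(C3) Gaussian matrices** (Vershynin [26]). Consider an $N\times a$ standard Gaussian matrix with $a\le N$. Its largest singular value exceeds $\sqrt N+\sqrt a+x$ with probability at most $e^{-x^2/2}$. Its smallest is below $\sqrt N-\sqrt a-x$ with probability at most $e^{-x^2/2}$.

**(C4) Hamming concentration** (Talagrand [25], Section 2.1). Under a product measure with $M$ factors, the Hamming distance from a set $\mathcal E$ is at least $x$ with probability at most $e^{-x^2/M}/P(\mathcal E)$.

**(C5) Complex Gaussian moments.** For independent standard Gaussian vectors $G$ and $G'$,
$$
E_{G'}(G+\mathrm iG')^\alpha=He_\alpha(G),\qquad E(G+\mathrm iG')^\alpha\overline{(G+\mathrm iG')^{\alpha'}}=2^{|\alpha|}\alpha!\,1\{\alpha=\alpha'\}.
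$$
The first identity follows from the generating function of the Hermite polynomials, and the second from polar coordinates. The second implies $E|\langle u,(G+\mathrm iG')^{\otimes r}\rangle|^2\le r!2^r\|u\|^2$ for every real tensor $u$ of order $r$.
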